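# Forward screening in factorial experiments with exponentially fewer units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening is known to select the nonzero effects of a $2^K$ experiment consistently under design-based inference, provided that every treatment combination is replicated. We remove this requirement. If $s$ effects are nonzero and obey weak or strong heredity, a union of random regular fractions with $O(s\log(sK))$ units recovers them in polynomial time, whatever their orders and however unequal their sizes. The guarantee holds in finite samples and needs only a bound on the average outcome variance and a minimum effect size. When $s$ is polynomial in $K$, no nonsequential design improves the order of the number of units. For uniformly square-integrable outcomes, we estimate the variance and obtain an explicit constant for the minimum effect size. This size is optimal up to a universal factor around every weakly hereditary model, and around every strongly hereditary model of order at most $K/2$.

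**Keywords:** aliasing; design-based inference; fractional factorial design; heredity; variable selection

## 1 Introduction

### 1.1 Motivation and our contribution

Factorial experiments let researchers study many factors at once, but the number of treatment combinations doubles with each factor. Shi, Wang and Ding (2025), henceforth SWD, proved that forward screening with Bonferroni corrected t tests finds the nonzero effects of the first $D$ orders with probability tending to one. We cite their results by the numbering of the draft *Forward screening in factorial experiments*, where this is Theorem 1.

That theorem requires at least two units per combination. Hence $N\ge 2^{K+1}$ however sparse the model is, and thirty factors call for two billion units. We make three contributions.

First, we give a design and a procedure that need only $O(s\log(sK))$ units, where $s$ is the number of nonzero effects. The number of factors can then be nearly exponential in $N$. Table 1 compares the guarantees.

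Second, we show that the required effect size is governed by the *border* of the true model, that is, the effects that can be added or deleted without violating heredity. The border can be exponentially smaller than the model. This also improves the theorem of SWD within their own design (Proposition 1).

Third, we prove lower bounds on the number of units and on the effect size that hold for all nonsequential designs (Theorems 3 and 4).

**Table 1.** Sufficient conditions for perfect screening under heredity. Here $\sigma_0^2$ is the average outcome variance and $\gamma>0$ is arbitrarily small.

| Result | Units | Smallest nonzero effect | Orders | Outcomes |
|---|---|---|---|---|
| SWD, Theorem 1 | $\ge 2^{K+1}$ | $N^{-1/2+\gamma}$ | first $D$, with $D$ fixed | bounded fourth moments, nondegenerate correlation |
| Corollary 1 | $\ge Cs\log(sK)$ | $C\sigma\sqrt{\log(sK)/N}$ | all | known bound $\sigma\ge\sigma_0$ |
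| Theorem 2 | $\gg s\log(sK)$ | $(1+\gamma)\sigma_0\{\sqrt{2\log s}+\sqrt{2\log(sK)}\}/\sqrt N$ | all | uniformly integrable squares |

### 1.2 Literature review

Dasgupta et al. (2015) and Zhao and Ding (2022) developed design-based inference for factorial effects. Shi and Ding (2022) allowed the number of arms to diverge. Pashley and Bind (2023) and Chen (2026) studied estimation in regular fractions. Nakamura and Emoto (2026) selected effect modifiers with $K$ fixed. We know of no design-based theorem on perfect screening with $N\ll 2^K$.

Another line of work assumes a regression model with independent errors. Hao and Zhang (2014), She et al. (2018) and Ye and Yang (2019) treated two-way interactions under heredity. Butucea et al. (2018) determined the exact recovery threshold for Gaussian sequences, and Ndaoud and Tsybakov (2020) studied recovery with Gaussian regressors.

The closest designs come from sparse Walsh–Hadamard transforms. Li et al. (2015) used $O(sK)$ noisy evaluations for random supports. Amrollahi et al. (2019) used $O(sD\log K)$ noiseless evaluations for arbitrary supports of order at most $D$, with further logarithmic factors for a robust version. Under heredity our bound has no factor $D$, and it allows arbitrary differences between the units' response functions.

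We borrow several ideas. Randomly chosen fractions go back at least to Ehrenfeld and Zacks (1961). Robust aggregation over independent aliasing patterns is the principle of the count sketch (Charikar et al., 2004), and Cormode and Muthukrishnan (2005) combined sketches with a hierarchical search. Our aggregate is Huber's (1964) estimator, tuned to the confidence level as in Catoni (2012) and applied to group means as in Minsker (2019). Our search under strong heredity adapts the "dualize and advance" method of Gunopulos et al. (2003), whose cost is governed by the border.

### 1.3 Notations

Let $[K]=\{1,\dots,K\}$ and $Q=2^K$. Calligraphic $\mathcal K$ denotes a set of factors, and blackboard bold $\mathbb M$ a collection of such sets. Deleting one factor from a set gives a *parent*, and adding one gives a *child*. For a function on $\{0,1\}^K$, put $\|f\|^2=Q^{-1}\sum_z f(z)^2$. We write $\psi_h(t)=\max\{-h,\min(t,h)\}$ and use $\triangle$ for symmetric difference. The constant $C$ may change from line to line.

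## 2 Factorial experiment setup

Unit $i\in[N]$ has fixed potential outcomes $Y_i(z)$, $z\in\{0,1\}^K$, with population averages $\overline Y(z)$. It receives treatment $Z_i$, and we observe $Y_i=Y_i(Z_i)$. A *design* is any distribution of $(Z_1,\dots,Z_N)$ that does not depend on the outcomes. It is the only source of randomness.

With $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}(2z_k-1)$, the factorial effects satisfy

$$\tau_{\mathcal K}=Q^{-1}\sum_z g_{\mathcal K}(z)\overline Y(z),\qquad \overline Y=\sum_{\mathcal K\subset[K]}\tau_{\mathcal K}g_{\mathcal K}.$$

The true model is $\mathbb M^\star=\{\mathcal K\neq\varnothing:\tau_{\mathcal K}\ne0\}$. Let $s$ be its size, $D^\star$ its largest order, and $\tau_{\min}$ its smallest absolute effect. For the empty model, set $D^\star=0$ and $\tau_{\min}=\infty$. We call $\varnothing$ and the members of $\mathbb M^\star$ *active*. The average outcome variance is

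$$\sigma_0^2=N^{-1}\sum_{i=1}^N\|Y_i(\cdot)-\overline Y\|^2 .$$

**Condition 1** (Heredity). *One of the following holds, and the analyst knows which.*

- *Weak heredity: each member of $\mathbb M^\star$ has an active parent.*
- *Strong heredity: all parents of each member of $\mathbb M^\star$ are active.*

The *border* of a hereditary model $\mathbb M$ consists of the nonempty sets $\mathcal K$ for which $\mathbb M\triangle\{\mathcal K\}$ obeys the same heredity principle. We denote its size by $b$.

## 3 Motivation

Two examples explain the form of the procedure.

**Example 1** (Masking). Suppose that all units share one response function and receive independent uniform treatments. The contrast $N^{-1}\sum_i g_{\mathcal K}(Z_i)Y_i$ has variance $N^{-1}\sum_{\mathcal K'\ne\mathcal K}\tau_{\mathcal K'}^2$. One large interaction can therefore hide its own parents. A forward search cannot adjust for that interaction, because it has not yet reached it.

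In a regular fraction, two contrasts are either orthogonal or equal up to sign. A large effect thus spoils a given contrast in a few random fractions and leaves the others untouched.

**Example 2** (Few active factors). Let $\mathbb M^\star$ contain all nonempty subsets of $m$ factors. Then $s=2^m-1$, but under strong heredity $b=K-m+1$. A search that proceeds level by level must detect all $s$ effects separately, although the top interaction implies all the others.

## 4 Forward screening with random fractions

### 4.1 Procedure

Fix $\epsilon\in(0,1/4]$. Choose a fraction size $n=2^p$ and a number of fractions $L$ such that the number of reserve units $N_{\rm r}=N-nL$ satisfies

$$\epsilon N\le N_{\rm r}\le2\epsilon N. \tag{1}$$

**Design.** All draws below are independent.

1. For each $l\in[L]$, draw a uniform binary $K\times p$ matrix $A_l$ and a uniform $z_l\in\{0,1\}^K$. Fraction $l$ has $n$ slots, with treatments $A_l\xi+z_l \pmod 2$ for $\xi\in\{0,1\}^p$.
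2. Arrange the reserve slots in pairs and give each pair one uniformly drawn treatment. An odd slot left over is not used in the analysis.
3. Assign the units to the $N$ slots by a uniform random permutation.

Given the slots, this is a completely randomized experiment in which most arms may be empty.

**Tests.** The tests use a scale $\widehat\sigma$. It can be a prior upper bound on $\sigma_0$, or the estimate

$$\widehat\sigma^2=\frac1{2\lfloor N_{\rm r}/2\rfloor}\sum_{\text{reserve pairs }\{i,i'\}}(Y_i-Y_{i'})^2. \tag{2}$$

If $\widehat\sigma=0$, return the empty model. Otherwise, fix $q_0\ge3$ and $\kappa>0$, and put

$$\widehat v=\frac{\widehat\sigma}{\sqrt{nL}},\qquad x_j=\sqrt{2\log(q_0+j)},\qquad X_{l,\mathcal K}=\frac1n\sum_{i\text{ in fraction }l}g_{\mathcal K}(Z_i)Y_i .$$

If the $j$th test of the search concerns $\mathcal K$, let $\widehat\tau_{\mathcal K,j}$ be the midpoint of the roots $t$ of

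$$\sum_{l=1}^L\psi_h(X_{l,\mathcal K}-t)=0,\qquad h=\epsilon L\widehat v/x_j. \tag{3}$$

The test *retains* $\mathcal K$ if $|\widehat\tau_{\mathcal K,j}|>\kappa x_j\widehat v$ and *discards* it otherwise.

**Algorithm 1: Forward search.** Order the sets by size and then lexicographically.

*Under weak heredity.* Test all main effects. For $d=2,3,\dots$, test in order every set of size $d$ with a retained parent. Return the retained sets as $\widehat{\mathbb M}$.

*Under strong heredity.* A set is *known active* if it is empty or contained in a retained set. It is *known inactive* if it contains a discarded set. Otherwise it is *open*. To *query* a set is to return its known status, testing it first if it is open. While an open set exists, do the following.

1. **Start.** Test the first open set $\mathcal K$. If it is discarded, begin the next round.
2. **Climb.** For each $k\notin\mathcal K$ in turn, query $\mathcal K\cup\{k\}$. If the answer is active, add $k$ to $\mathcal K$. If the query was a new test and discarded the set, perform Step 3 before continuing.
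3. **Descend.** Set $\mathcal B=\mathcal K\cup\{k\}$. For each $k'\in\mathcal B$ in turn, query $\mathcal B\setminus\{k'\}$, and delete $k'$ from $\mathcal B$ if the answer is inactive.

Return the nonempty known active sets as $\widehat{\mathbb M}$.

The *error-free run* is the run in which every test answers correctly. It is determined by $\mathbb M^\star$. Let $q$ be its number of tests, and let $q_1\le\min(s,q)$ be its number of tests of active sets.

**Lemma 1.** *Under Condition 1, the error-free run returns $\mathbb M^\star$. Moreover:*

1. *$q\le\min\{K(s+1),\ b(D^\star+2)\}$.*
2. *$K\le b$ under weak heredity, and $K\le b+D^\star$ under strong heredity.*
3. *For a hereditary model that differs from $\mathbb M^\star$ in one set, the error-free run has at most $(b+K)(D^\star+3)$ tests.*

The first open set is always a child of a known active set. The error-free run therefore takes time polynomial in $N$, $K$ and $s$. Our proofs show that the actual run coincides with it with the stated probabilities.

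### 4.2 Consistency in finite samples

Write $\Lambda_0=\log q_0$ and $\Lambda=\log(q_0+q)$.

**Theorem 1** (Perfect screening in any finite population). *There are constants $\kappa$ and $C$, depending only on $\epsilon$, with the following property. Assume Condition 1, and let $\sigma>0$ satisfy $\sigma\ge\sigma_0$. If*

$$L\ge C\Lambda,\qquad n\ge\frac{(s+1)L}{\Lambda_0},\qquad \tau_{\min}\ge C\sigma\sqrt{\frac\Lambda N}, \tag{4}$$

*then, for any statistic $\widehat\sigma$,*

$$\mathbb P(\widehat{\mathbb M}\neq\mathbb M^\star)\le 4/q_0+\mathbb P\{\widehat\sigma\notin[\sigma/2,2\sigma]\}.$$

The theorem places no restriction on higher moments, on correlations between potential outcomes, or on the largest effect.

**Corollary 1** (Number of units). *There is a universal constant $C$ with the following property. Let $\bar s\ge1$, $\alpha\in(0,1)$ and $\sigma>0$ be given, and set $q_0=4K(\bar s+1)/\alpha$. If $N\ge C\bar s\log q_0$, one choice of design and tuning gives $\mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\ge1-\alpha$ for every population satisfying Condition 1 and*

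$$s\le\bar s,\qquad \sigma_0\le\sigma,\qquad \tau_{\min}\ge C\sigma\sqrt{(\log q_0)/N}.$$

### 4.3 An explicit constant with unknown variance

Now consider a sequence of populations with $N\to\infty$ and $\epsilon$ fixed.

**Condition 2** (Uniform integrability). *We have $\sigma_0>0$, and $u_i(z)=\{Y_i(z)-\overline Y(z)\}/\sigma_0$ satisfies*

$$\lim_{B\to\infty}\limsup_{N\to\infty}\eta(B)=0,\qquad \eta(B)=\frac1{NQ}\sum_{i,z}u_i(z)^2\,\mathbf 1\{|u_i(z)|>B\}.$$

If $\sigma_0$ is bounded away from zero, Condition 2 follows from the fourth moment condition of SWD. A bounded average central moment of any order above two also suffices.

**Theorem 2** (Perfect screening with an explicit constant). *Assume Conditions 1 and 2. Use the scale (2) and $\kappa=1+6\epsilon$. Suppose that*

$$q_0\to\infty,\qquad \frac L\Lambda\to\infty,\qquad \frac{n\Lambda_0}{(s+1)L}\to\infty, \tag{5}$$

*and*

$$\tau_{\min}\ge(1+20\epsilon)\frac{\sigma_0}{\sqrt N}\left\{\sqrt{2\log(1+q_1)}+\sqrt{2\log(q_0+q)}\right\}. \tag{6}$$

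*Then $\mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\to1$.*

We give two ways to meet (5) when $K\to\infty$.

- If a bound $\bar s\ge s$ is known and $\omega=N/\{\bar s\log(\bar sK)\}\to\infty$, take $q_0=K(\bar s+1)$ and $L\asymp\omega^{1/3}\Lambda_0$. This gives the last row of Table 1.
- With no knowledge of $s$, take $q_0=K$ and $L\asymp\log^2(NK)$. This covers all models with $s+1=o\{N\log K/\log^4(NK)\}$.

The sum in (6) has the form of the exact recovery threshold for independent Gaussian contrasts (Butucea et al., 2018). Relative to that benchmark, aliasing and heavy tails cost an arbitrarily small fraction of the signal.

## 5 Optimality

### 5.1 The number of units

**Theorem 3** (Lower bound on the number of units). *Let $1\le m<K$. Suppose that a design and a procedure recover $\mathbb M^\star$ with probability at least $1/2$ for every population*

$$Y_i(z)=\mathbf 1\{z_{\mathcal J}=w\},\qquad |\mathcal J|=m,\quad w\in\{0,1\}^m .$$

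*Then $N\ge2^{m-2}\log\{K/(4m)\}$.*

These populations have $\sigma_0=0$ and the model of Example 2, which obeys both heredity principles. Rescaling makes their effects as large as desired. Bounds of this kind are familiar from nonadaptive learning of Boolean functions of few variables (Bshouty and Costa, 2018).

Take $m=\lfloor\log_2(\bar s+1)\rfloor$. Theorem 3 and Corollary 1 then show that, for $\bar s$ polynomial in $K$ and $K$ large, the least number of units for perfect screening is

$$\Theta(\bar s\log K).$$

For Example 2 under strong heredity, Theorem 1 with $q_0=K$ needs only $O(s\log K)$ units. This matches Theorem 3 for all $m\le\sqrt K$, where $s$ can far exceed any polynomial in $K$.

### 5.2 The effect size

**Theorem 4** (Lower bound around each model). *Fix $\gamma\in(0,1)$ and let $N\to\infty$. Take any sequence of hereditary models $\mathbb M$ with border size $b\to\infty$, and any designs and procedures. There are populations satisfying Conditions 1 and 2 such that $\mathbb M^\star$ differs from $\mathbb M$ in one set,*

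$$\tau_{\min}\ge(1-\gamma)\sigma_0\sqrt{2(\log b)/N},\qquad\text{and}\qquad \mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\to0 .$$

To compare this with Theorem 2, take $q_0=K\to\infty$ and assume (5). Let $b$, $s$ and $D^\star$ refer to $\mathbb M$, and assume either weak heredity, or strong heredity with $D^\star\le K/2$. By Lemma 1, $K\le2b$ and $D^\star\le b$. The same lemma gives $q_0+q\le Cb(D^\star+1)$ for $\mathbb M$ and all its hereditary neighbors.

Apart from the arbitrarily small $\epsilon$ and $\gamma$, the limiting ratio of (6) to the lower bound is therefore:

- at most $2\sqrt2$ for all these models;
- at most $2$ if $D^\star=K^{o(1)}$;
- exactly $1$ if $s=K^{o(1)}$.

In the last case no design, including the complete factorial, has a better leading constant.

## 6 More discussions

### 6.1 Complete factorial designs

The search also helps with data from the design of SWD. Let $N(z)$ be the arm sizes and $S(z,z)$ the population variances, with divisor $N-1$. Put $w^2=Q^{-2}\sum_zS(z,z)/N(z)$. Let $\widetilde\tau_{\mathcal K}$ and $\widehat w^2$ be the usual estimates, computed from the sample means and variances of the arms.

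**Proposition 1.** *Consider complete randomization with $K\to\infty$. Assume that all $N(z)\ge2$ and that their ratios are bounded. Assume also that the fourth central moments of the potential outcomes are uniformly bounded, that the $S(z,z)$ are bounded away from zero, and that strong heredity holds. Run Algorithm 1 with $q_0=K$, retaining $\mathcal K$ at test $j$ if $|\widetilde\tau_{\mathcal K}|>(1+3\epsilon)x_j\widehat w$. If*

$$\tau_{\min}\ge(2+6\epsilon)\,w\sqrt{2\log\{K+b(D^\star+2)\}},$$

*then $\mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\to1$.*

Take Example 2 with $m=\lfloor K/2\rfloor$ and two units per arm. Proposition 1 handles effects of order $\sqrt{\log\log N/N}$. Bonferroni screening level by level has a critical value of order at least $\sqrt K$ at the middle level, so it needs effects of order $\sqrt{\log N/N}$.

### 6.2 Limitations

The reduction in $N$ requires control of the design, and $s$ counts the nonzero effects of all orders. The constants in Theorem 1 are not optimized. Theorem 3 uses interactions of order about $\log_2 s$, so it does not cover classes with a smaller bound on the order. For general models with $s$ superpolynomial in $K$, a logarithmic gap remains between our bounds on $N$. We have not determined the best signal constant over all designs outside the case $s=K^{o(1)}$.

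## A General results on the search

Let $\mathcal K_1,\dots,\mathcal K_q$ be the nonrandom sets tested in the error-free run. Each move of the search is determined by the earlier answers. By induction, the actual run is error-free whenever, for every $j\le q$, the $j$th testing rule is correct on $\mathcal K_j$. We therefore only need to analyze these $q$ fixed tests. SWD use the same device, level by level, in their Theorem 8.

*Proof of Lemma 1.* Write $b=a+r$, where $a$ counts the border sets outside $\mathbb M^\star$ and $r$ those inside.

**Weak heredity.** The run tests exactly the nonempty sets with an active parent. Hence it returns $\mathbb M^\star$, and $q=s+a\le K(s+1)$.

A member of $\mathbb M^\star$ outside the border is the only active parent of some active child. Following such children leads to a border set inside $\mathbb M^\star$. Each step can be retraced uniquely, so distinct starting sets of the same order lead to distinct border sets. Each order thus contains at most $r$ members of $\mathbb M^\star$. This gives $s\le rD^\star$ and, by counting main effects, $K\le r+a$.

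Adding or deleting one set changes the list of tests only among its children, which proves part 3.

**Strong heredity.** Here the border consists of the minimal inactive sets and the maximal members of $\mathbb M^\star$. Every known status in the error-free run is correct. The run stops only when no set is open, so it returns $\mathbb M^\star$.

Every tested set has an active parent. This is clear for starts and climbs. In a descent it holds because the tested set lies in $\mathcal K\cup\{k\}$ with $\mathcal K$ active. No set is tested twice, so $q\le K(s+1)$.

Each climb ends at a maximal active set. That set is new, because it contains a set that was open at the start. A climb together with its start retains at most $D^\star$ sets, apart from those retained in descents.

Each discarded start is a minimal inactive set, and each descent ends at one. That set is also new: it lies in a set that was open just before the triggering test, and it is known inactive afterwards. A descent together with its triggering test uses at most $D^\star+2$ tests. Thus $q\le rD^\star+a(D^\star+2)$.

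Let $\mathcal K$ be an active set of size $D^\star$. For each $k\notin\mathcal K$, the set $\mathcal K\cup\{k\}$ contains a minimal inactive set that includes $k$. These sets are distinct, so $a\ge K-D^\star$.

Finally, adding or deleting one set changes border membership only for its parents and children, which number $K$ in total. It raises $D^\star$ by at most one. Part 3 now follows from part 1. □

## B Technical proofs

### B.1 Preliminaries

We use three published results.

**(F1)** (Freedman, 1975.) Let $D_l$ be martingale differences with $|D_l|\le R$, and let $T$ be the sum of their conditional variances. Then

$$\mathbb P\Big(\sum_lD_l\ge t,\ T\le V\Big)\le\exp\{-t^2/(2V+2Rt/3)\}.$$

At $t=y\sqrt V+Ry^2/3$, the bound is at most $e^{-y^2/2}$.

**(F2)** (Goldstein and Işlak, 2014, Theorem 3.1.) Let $\pi$ be a uniform permutation of $[k]$ with $k\ge3$, and let $H=\sum_ia_{i\pi(i)}$. If $|a_{ij}|\le R$ and $(k-1)^{-1}\sum_{i,j}a_{ij}^2\le V$, then

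$$\mathbb P(|H-\mathbb EH|\ge t)\le2\exp\{-t^2/(2V+32Rt)\}.$$

**(F3)** (Joag-Dev and Proschan, 1983.) The inclusion indicators $I_i$ of a simple random sample are negatively associated. In particular, $\mathbb E\prod_ie^{t_iI_i}\le\prod_i\mathbb Ee^{t_iI_i}$ when all $t_i$ have the same sign.

### B.2 The contrast from one fraction

Fix $\sigma>0$ with $\sigma\ge\sigma_0$, and put $v=\sigma/\sqrt{nL}$ and $u_i=\{Y_i(\cdot)-\overline Y\}/\sigma$. Then $\sum_iu_i=0$ and $\sum_i\|u_i\|^2\le N$.

Reveal the fractions one at a time, each with its treatments and its units. Let $\mathbb E_l$ and $\mathrm{Var}_l$ condition on the first $l$ fractions. For a quantity $f_i$ attached to each unit, let $\langle f\rangle_l$ be its average over the units outside the first $l$ fractions. The sequence $\langle f\rangle_l$, $0\le l\le L$, is a martingale. Its last term is the mean of a simple random sample of size $N_{\rm r}$.

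For a set $\mathcal K$ and an array $f=\{f_i(z)\}$, define

$$W_l(f)=n^{-1/2}\sum_{i\text{ in fraction }l}g_{\mathcal K}(Z_i)f_i(Z_i),\qquad W_l=W_l(u).$$

**Lemma 2.**

1. *For each nonempty $\mathcal K$, we have $X_{l,\mathcal K}=\tau_{\mathcal K}+v\sqrt L\,W_l$ outside an "aliasing" event. This event depends only on $A_l$ and has probability at most $(s+1)/n$.*
2. *For every array $f$, $\mathrm{Var}_{l-1}W_l(f)\le\langle\|f\|^2\rangle_{l-1}$.*
3. *For $t\ge1$, with probability at least $1-2e^{-t}$, we have $\sqrt L\,|\mathbb E_{l-1}W_l|\le\sqrt t/\epsilon$ for all $l$ and all $\mathcal K$.*

*Proof.* **Part 1.** Expand $\overline Y$ and use $g_{\mathcal K}g_{\mathcal K'}=g_{\mathcal K\triangle\mathcal K'}$. For $\mathcal K'\ne\mathcal K$, this product averages to zero over fraction $l$, unless the rows of $A_l$ indexed by $\mathcal K\triangle\mathcal K'$ sum to zero modulo 2. That event has probability $1/n$. Take a union bound over the active $\mathcal K'\neq\mathcal K$.

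**Part 2.** Put $e_i=Q^{-1}\sum_zg_{\mathcal K}(z)f_i(z)$. The treatments in a fraction are uniform and pairwise independent. Given the units in its slots, $W_l(f)$ therefore has mean $n^{-1/2}\sum e_i$ and variance $n^{-1}\sum(\|f_i\|^2-e_i^2)$, with sums over those units.

The units form a simple random sample of those remaining. Hence $n^{-1/2}\sum e_i$ has conditional mean $\sqrt n\langle e\rangle_{l-1}$ and conditional variance at most $\langle e^2\rangle_{l-1}$. The law of total variance gives the claim.

**Part 3.** Take $f=u$, so that $\sum_ie_i=0$. Put $p_{\mathcal K}=N^{-1}\sum_ie_i^2$. Parseval's identity gives $\sum_{\mathcal K}p_{\mathcal K}\le1$. Sets with $p_{\mathcal K}=0$ need no argument.

If $I_i$ indicates that unit $i$ is in the reserve, then $N_{\rm r}\langle e\rangle_L=\sum_ie_i(I_i-\mathbb EI_i)$. Split this sum by the sign of $e_i$. The Cauchy–Schwarz inequality, (F3) and Hoeffding's lemma give

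$$\mathbb E\exp(\theta N_{\rm r}\langle e\rangle_L)\le\exp(\theta^2Np_{\mathcal K}/4)\qquad(\theta\in\mathbb R).$$

By Doob's inequality,

$$\mathbb P\Big(\max_lN_{\rm r}|\langle e\rangle_l|>\sqrt{Nt}\Big)\le2e^{-t/p_{\mathcal K}}\le2p_{\mathcal K}e^{-t}.$$

The last step uses $t(1/p-1)\ge\log(1/p)$ for $0<p\le1\le t$. Sum over $\mathcal K$, and use $\mathbb E_{l-1}W_l=\sqrt n\langle e\rangle_{l-1}$ and (1). □

### B.3 A deviation bound for the aggregate

**Lemma 3.** *Fix a nonempty $\mathcal K$ and an index $j$. Put $x=x_j$ and $c=\epsilon\sqrt L/x$. Let $\beta,V,\delta$ be constants. Let $\mathcal G$ be an event on which $\sigma/2\le\widehat\sigma\le2\sigma$ and, for all $l$,*

$$\sqrt L\,|\mathbb E_{l-1}W_l|\le\beta,\qquad \mathbb E_{l-1}W_l^2\le V,\qquad \mathbb E_{l-1}\big[W_l^2\mathbf 1\{|W_l|>c/4\}\big]+\frac{c^2(s+1)}n\le\delta .$$

*For $y>0$, set*

$$d=\beta+52\delta x/\epsilon+y\sqrt{V+169\delta}+2\epsilon y^2/x. \tag{7}$$

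*If $4dx\le\epsilon L$, then $\mathbb P(|\widehat\tau_{\mathcal K,j}-\tau_{\mathcal K}|\ge dv,\ \mathcal G)\le2e^{-y^2/2}$.*

*Proof.* Let $F_l$ indicate that fraction $l$ is aliased or that $|W_l|>c/4$. Define

$$U_l=\psi_{c/4}(W_l)+3cF_l\in[-c/4,\,13c/4],\qquad \theta=d/\sqrt L\le c/4.$$

The variables $U_l$ do not involve $\widehat\sigma$. On $\mathcal G$, the clipping level in (3) satisfies $h/(v\sqrt L)\in[c/2,2c]$, and

$$\frac{\psi_h(X_{l,\mathcal K}-\tau_{\mathcal K}-dv)}{v\sqrt L}\le U_l-\theta .$$

Indeed, if $F_l=0$, both sides equal $W_l-\theta$. If $F_l=1$, the left side is at most $2c$ and the right side is at least $5c/2$.

The sum in (3) is nonincreasing in $t$. Thus on $\mathcal G$, the inequality $\widehat\tau_{\mathcal K,j}\ge\tau_{\mathcal K}+dv$ implies $\sum_lU_l\ge d\sqrt L$.

On $\mathcal G$ we also have $\mathbb E_{l-1}F_l\le16\delta/c^2$, and clipping changes the conditional mean of $W_l$ by at most $4\delta/c$. Hence

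$$\mathbb E_{l-1}U_l\le\beta/\sqrt L+52\delta/c,\qquad \mathbb E_{l-1}U_l^2\le V+169\delta.$$

Apply (F1) to $U_l-\mathbb E_{l-1}U_l$, with $R=7c/2$ and variance bound $L(V+169\delta)$. Since $Ry^2/(3\sqrt L)\le2\epsilon y^2/x$, the upper deviation has probability at most $e^{-y^2/2}$. Reversing signs handles the lower deviation. □

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\mathcal G$ be the intersection of $\{\sigma/2\le\widehat\sigma\le2\sigma\}$ with the event in part 3 of Lemma 2 for $t=\Lambda_0$. The latter event fails with probability at most $2/q_0$.

By part 2 of Lemma 2, $\mathrm{Var}_{l-1}W_l\le N/N_{\rm r}\le1/\epsilon$. On $\mathcal G$ we have $(\mathbb E_{l-1}W_l)^2\le\epsilon^{-2}$, because $L\ge\Lambda_0$. By (4), $c^2(s+1)/n\le\epsilon^2/2$. For the $j$th test we may therefore take

$$\beta=x_j/\epsilon,\qquad V=2/\epsilon^2,\qquad \delta=3/\epsilon^2,\qquad y=\sqrt2\,x_j.$$

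Then (7) becomes $d=\kappa_0x_j$, where $\kappa_0$ depends only on $\epsilon$. Since $x_j^2\le2\Lambda$, the requirement $4dx_j\le\epsilon L$ holds if $C\ge8\kappa_0/\epsilon$.

By Lemma 3, on $\mathcal G$ and outside an event of probability at most $2\sum_{j\ge1}(q_0+j)^{-2}\le2/q_0$,

$$|\widehat\tau_{\mathcal K_j,j}-\tau_{\mathcal K_j}|<\kappa_0x_jv\qquad\text{for all }j\le q .$$

Set $\kappa=2\kappa_0$. On $\mathcal G$, the critical value $\kappa x_j\widehat v$ lies between $\kappa_0x_jv$ and $4\kappa_0x_jv$. Since $nL\ge N/2$ and $C\ge10\kappa_0$, condition (4) gives $\tau_{\min}\ge5\kappa_0x_jv$. All $q$ tests are therefore correct, and Appendix A completes the proof. □

*Proof of Corollary 1.* Take $\epsilon=1/4$ and $\widehat\sigma=\sigma$. By Lemma 1, $q\le q_0$, so $\Lambda\le2\Lambda_0$. Let $C_1$ be the constant of Theorem 1.

Choose the largest power of two $n$ for which $L=\lfloor3N/(4n)\rfloor\ge\max(2C_1\Lambda_0,4)$. Then $n\le N/4$, so (1) holds. Maximality gives $L=O(\Lambda_0)$. Since $n\ge N/(2L)$, the second condition in (4) holds once $N\ge2(\bar s+1)L^2/\Lambda_0$. This quantity is $O(\bar s\Lambda_0)$. Finally, $4/q_0\le\alpha$. □

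### B.5 Proof of Theorem 2

Take $\sigma=\sigma_0$. For all $j\le q$, the number $c$ in Lemma 3 is at least $c_*=\epsilon\sqrt{L/(2\Lambda)}$, and $c_*\to\infty$. Put $B=c_*^{1/4}$. Then $\eta(B)\to0$ and $B^4\le\sqrt N$. Split $u=u'+u''$, where $u'=u\mathbf 1\{|u|\le B\}$.

**Step 1: the scale is consistent.** Let $\rho(f)^2$ be the statistic (2) computed from an array $f$. Then $\rho$ is a seminorm, $\rho(u)=\widehat\sigma/\sigma$, and

$$\mathbb E\rho(f)^2=\frac N{N-1}\left\{\langle\|f\|^2\rangle_0-\|\langle f\rangle_0\|^2\right\}.$$

Hence $\mathbb E\rho(u)^2\to1$ and $\mathbb E\rho(u'')^2\le2\eta(B)\to0$. The triangle inequality gives $\mathbb E\rho(u')^2\to1$.

The variable $\rho(u')^2$ is an average of $\lfloor N_{\rm r}/2\rfloor$ terms in $[0,2B^2]$. Two disjoint random pairs of units can be coupled with two independent pairs, except with probability $O(1/N)$. Distinct terms therefore have covariance $O(B^4/N)$, and $\mathrm{Var}\{\rho(u')^2\}\to0$. It follows that $\widehat\sigma/\sigma\to1$ in probability.

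**Step 2: the remaining units stay representative.** Doob's inequalities give

$$\begin{aligned}
\max_l\langle\|u''\|^2\rangle_l&=O_{\mathbb P}\{\eta(B)\},\\
\max_l\langle\|u'\|^2\rangle_l&\le1+O_{\mathbb P}(B^2/\sqrt{N_{\rm r}}),\\
n\max_l\|\langle u\rangle_l\|^2&=O_{\mathbb P}(n/N_{\rm r}).
\end{aligned} \tag{8}$$

All three error terms vanish; for the last, note that $n/N_{\rm r}\le1/(\epsilon L)$. By Lemma 2, $\mathrm{Var}_{l-1}W_l\le1+o_{\mathbb P}(1)$ uniformly in $l$ and $\mathcal K$.

**Step 3: the tails of $W_l$ are negligible.** Let $\mathbb E'$ condition on the first $l-1$ fractions and on $(A_l,z_l)$. Write $W_l=G+H$, where

$$G=W_l(u')-\mathbb E'W_l(u'),\qquad H=\{W_l(u'')-\mathbb E'W_l(u'')\}+\mathbb E'W_l .$$

Under this conditioning, $W_l(u')$ is a permutation statistic of the remaining units. Its array has at most $n$ nonzero columns, with entries bounded by $B/\sqrt n$. Thus (F2) applies with $V=2B^2$ and $R=B$. Integrating the tail gives $\mathbb E_{l-1}G^4\le CB^4$.

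The two terms of $H$ are orthogonal. Bound the first by part 2 of Lemma 2 and the second by the Cauchy–Schwarz inequality. This yields

$$\mathbb E_{l-1}H^2\le\langle\|u''\|^2\rangle_{l-1}+n\|\langle u\rangle_{l-1}\|^2.$$

Moreover, $W_l^2\mathbf 1\{|W_l|>c/4\}\le256G^4/c^2+4H^2$. By (8) and $B^4/c^2\le1/c_*$, the conditional mean of the left side is $o_{\mathbb P}(1)$, uniformly in $l$, $\mathcal K$ and $j\le q$.

**Step 4: all tests are correct.** By (5),

$$c^2(s+1)/n\le\epsilon^2L(s+1)/(2n\Lambda_0)\to0.$$

Apply part 3 of Lemma 2 with $t=\sqrt{\Lambda_0}$. Together with Steps 1–3, this gives a single event $\mathcal G$, of probability tending to one, on which the hypotheses of Lemma 3 hold for all $q$ tests. The constants are deterministic and satisfy

$$\beta=\Lambda_0^{1/4}/\epsilon=o(x_1),\qquad V=1+o(1),\qquad \delta=o(1).$$

Number the active tests and the inactive tests separately. If test $j$ is the $i$th of its kind, take $y=\sqrt{2\log i}+\epsilon x_j$. Since $i\le j$, we have $y\le5x_j/4$. For large $N$, formula (7) then gives

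$$d\le\sqrt{2\log i}+5\epsilon x_j .$$

The requirement $4dx_j\le\epsilon L$ holds because $L/\Lambda\to\infty$. The failure probabilities in Lemma 3 sum to at most

$$4\sum_{i\ge1}i^{-1}(q_0+i)^{-\epsilon^2},$$

which tends to zero by dominated convergence.

By Step 1, with probability tending to one the $j$th critical value lies between $(1+5\epsilon)x_jv$ and $(1+7\epsilon)x_jv$ for all $j$. Every inactive set is then discarded. Every active set is retained provided that

$$\tau_{\min}\ge v\left\{\sqrt{2\log(1+q_1)}+(1+12\epsilon)\sqrt{2\Lambda}\right\}.$$

By (1), $v\le(1+2\epsilon)\sigma_0/\sqrt N$. Also $(1+2\epsilon)(1+12\epsilon)\le1+20\epsilon$. The last display therefore follows from (6). □

### B.6 Proof of Theorem 3

Draw $\mathcal J$ and $w$ uniformly and independently. The nonzero effects are exactly those of the nonempty subsets of $\mathcal J$, so recovering $\mathbb M^\star$ recovers $\mathcal J$.

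Given the treatments, each $Y_i$ is Bernoulli with mean $2^{-m}$. Its entropy is at most $2^{-m}(1+m\log2)\le2m2^{-m}$. The treatments are independent of $\mathcal J$, so the mutual information between $\mathcal J$ and the data is at most $2mN2^{-m}$. Fano's inequality gives

$$\frac m2\log\frac Km\le\frac12\log\binom Km\le2mN2^{-m}+\log2 .$$

Rearranging and using $m\ge1$ proves the claim. □

### B.7 Proof of Theorem 4

We use the change of measure from the strong converse in channel coding. Put $\mu=(1-\gamma/2)\sqrt{2\log b}$, and draw independent standard normal variables $e_1,\dots,e_N$. For each border set $\mathcal K$, consider the population

$$Y_i(z)=e_i+\frac\mu{\sqrt N}\sum_{\mathcal K'\in\mathbb M\triangle\{\mathcal K\}}g_{\mathcal K'}(z).$$

For every value of $e$, its true model is $\mathbb M\triangle\{\mathcal K\}$, its nonzero effects equal $\mu/\sqrt N$, and $\sigma_0^2=N^{-1}\sum_i(e_i-\bar e)^2$.

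Let $P_{\mathcal K}$ be the law of the data, averaged over $e$. Let $P_0$ be the corresponding law for $\mathbb M$. Given the treatments, the two mean vectors are at distance exactly $\mu$. Thus, whatever the design, $\log(dP_{\mathcal K}/dP_0)$ has law $\mathcal N(\mu^2/2,\mu^2)$ under $P_{\mathcal K}$.

The $b$ events $\{\widehat{\mathbb M}=\mathbb M\triangle\{\mathcal K\}\}$ are disjoint. Splitting each according to whether the log likelihood ratio exceeds $t=(1-\gamma/2)\log b$ gives

$$\frac1b\sum_{\mathcal K}P_{\mathcal K}\big(\widehat{\mathbb M}=\mathbb M\triangle\{\mathcal K\}\big)\le\frac{e^t}b+\mathbb P\{\mathcal N(\mu^2/2,\mu^2)>t\}\to0 .$$

With probability tending to one, $|\sigma_0-1|\le\gamma/2$ and $N^{-1}\sum_i(e_i-\bar e)^4\le4$. We can therefore fix such an $e$, together with a set $\mathcal K$, so that the success probability under the design tends to zero. These populations satisfy Condition 2. They satisfy the stated bound on $\tau_{\min}$ because $1-\gamma/2\ge(1-\gamma)(1+\gamma/2)$. □

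### B.8 Proof of Proposition 1

The assumptions give $w^2\asymp1/N$. For nearly uniform designs with bounded fourth central moments, $N(\widehat w^2-w^2)\to0$ in probability (Shi and Ding, 2022; SWD, Lemma 3). Hence $\widehat w/w\to1$ in probability.

Put $f_i(z)=\{Y_i(z)-\overline Y(z)\}/\{QN(z)w\}$. Then

$$\frac{\widetilde\tau_{\mathcal K}-\tau_{\mathcal K}}w=\sum_ig_{\mathcal K}(Z_i)f_i(Z_i),\qquad \frac1{N-1}\sum_{i,z}N(z)f_i(z)^2=1,\qquad \sum_i\mathbb Ef_i(Z_i)^4=O(1/N).$$

Let $T=\sum_i|f_i(Z_i)|\mathbf 1\{|f_i(Z_i)|>N^{-1/4}\}$, so that $\mathbb ET=O(N^{-1/4})$. Setting the entries with $|f_i(z)|>N^{-1/4}$ to zero and recentering changes every standardized contrast by at most $T+\mathbb ET=o_{\mathbb P}(1)$.

Apply (F2) to the truncated contrasts, with $V=1$ and $R=N^{-1/4}$. Since $x_j=O(\sqrt{\log N})$, for large $N$ the $j$th of them exceeds $(1+\epsilon)x_j$ in absolute value with probability at most $2(K+j)^{-1-\epsilon}$. These bounds sum to $o(1)$.

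With probability tending to one, therefore, $|\widetilde\tau_{\mathcal K_j}-\tau_{\mathcal K_j}|<(1+2\epsilon)x_jw$ for all $j\le q$. The critical values also lie between $(1+2\epsilon)x_jw$ and $(1+4\epsilon)x_jw$ with probability tending to one. By Lemma 1 and the assumption, $\tau_{\min}\ge(2+6\epsilon)x_qw$. Every test is then correct. □
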